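# Renormalizing the ridge with three coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions, ridge regression on random features behaves like regression on the population covariance with a renormalized ridge. Atanasov, Zavatone-Veth and Pehlevan derived the training and generalization errors of such models from the $S$-transform subordination relation, which they obtained by summing planar diagrams. We give a short, rigorous proof of both the subordination relation and the error formulas, for orthogonally invariant features, anisotropic data and a fixed teacher. The main step concerns a $3\times3$ block of a resolvent. Counting shows that two of its off-diagonal entries are small, and rotation invariance then forces it to be nearly scalar. This scalar is the inverse of the renormalized ridge. The proof needs no diagrams, asymptotic freeness, integration by parts or concentration inequality on the orthogonal group.

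## I. Introduction

Linear random feature models are among the few learning problems in which the effects of dataset size and model size can be computed together. Atanasov, Zavatone-Veth and Pehlevan (2024), henceforth AZP, showed that one formula gives the generalization error for all rotation-invariant features. The formula comes from replacing each random matrix by a deterministic one and multiplying the ridge by an $S$-transform. Their results on double descent and scaling laws for these models start from it.

The hard part is to show that a random matrix of large dimension can be traded for a single number. We prove this from three observations:

1. **Some coordinate is weakly coupled.** A row of a bounded $D\times D$ matrix has a bounded sum of squares. Any two coordinates therefore have a third to which both couple with strength $O(D^{-1/2})$.

2. **A cavity restores the symmetry.** If three eigenvalues of the population covariance are set to zero, the corresponding block of the resolvent becomes rotation invariant. Its off-diagonal entries, and the half-differences of its diagonal entries, then all have the same law.

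3. **The two factors play the same role.** Applying the argument to each factor of a product gives two scalar equations. These determine the renormalized ridge.

### A. Review of Earlier Proofs

The limiting spectra of randomly rotated sums and products are due to Voiculescu (1991), and operator subordination in the form relevant here to Biane (1998). AZP derive the matrix relations diagrammatically, and Bun et al. (2016) use replicas.

The simplest rigorous route we know is that of Pastur and Vasilchuk (2000) and Vasilchuk (2001), developed further by Kargin (2015). It differentiates along the group to obtain a Schwinger–Dyson identity. It then closes that identity with a separate variance or concentration estimate, and finally proves stability of the limiting equations. Bao, Erdős and Schnelli (2017) and Ding and Ji (2020) reach much finer spectral scales by decomposing the Haar measure. Çakmak and Opper (2026) prove an anisotropic equivalent for sums, together with Gaussian fluctuations, by a dynamical mean-field construction.

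For regression, LeJeune et al. (2022) and Patil and LeJeune (2024) obtain equivalents for general sketches from infinitesimal freeness. Bach (2024) and Defilippis, Loureiro and Misiakiewicz (2024) treat independently sampled features.

Several of our ingredients come from earlier work:

- Exchanging the two factors is Pastur and Vasilchuk's idea, and the resulting fixed-point equation is that of Belinschi and Bercovici (2007).
- Belinschi et al. (2017) show that a compression of the self-energy of the *averaged* resolvent is nearly scalar. This is the closest statement to our Lemma 5.
- The equality of cavity variances is familiar from adaptive TAP theory (Opper, Çakmak and Winther, 2016).
- Kargin (2015) uses the symmetry that makes the mean resolvent diagonal. Marcus, Spielman and Srivastava (2015) use two-coordinate rotations for expected characteristic polynomials.
- Differentiating equivalents is standard (Dobriban and Sheng, 2020, and AZP), as is the leave-one-out computation in Appendix B (Silverstein and Bai, 1995).

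### B. Overview and Contributions

The limiting formulas are known. Our contribution is the three-coordinate argument of Lemma 5, which we have not found in the literature. It replaces both the Schwinger–Dyson identity and the concentration estimate with a pigeonhole bound and $3\times3$ algebra. It handles singular matrices and fixed test vectors directly. Stability reduces to one inequality on the real line, and the $R$-transform relation follows as a special case.

In §II we state the subordination relations. In §III we derive AZP's main formula (Theorem 4). Appendices A and B contain the random matrix proofs. Beyond textbook analysis, the only external input is a bound on the norm of a Gaussian matrix.

## II. Random Matrix Models of Covariance Matrices

### A. Degrees of Freedom and Transforms

Square matrices are $D\times D$ unless stated otherwise, scalars stand for multiples of the identity, and $\operatorname{tr}=D^{-1}\operatorname{Tr}$. We fix a bound $L\ge1$, which we may enlarge. Constants $C$ do not depend on $D$.

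We write $X\simeq Y$ if $\operatorname{Tr}[M(X-Y)]\to0$ in probability for every deterministic sequence $M$ of bounded trace norm $\|M\|_1$. This **deterministic equivalence** covers both normalized traces against bounded matrices and quadratic forms in fixed vectors. For scalars, $\simeq$ means that the difference tends to zero in probability. For bounded matrices, $X\simeq Y$ also gives $\mathbb EX\simeq Y$ when $Y$ is deterministic.

For $A\succeq0$ the **degrees of freedom** are
$$\mathrm{df}^1_A(\kappa)=\operatorname{tr}A(A+\kappa)^{-1},\qquad \mathrm{df}^2_A(\kappa)=\operatorname{tr}A^2(A+\kappa)^{-2}=\partial_\kappa[\kappa\,\mathrm{df}_A^1(\kappa)].$$
For nonzero $B\succeq0$ the function $\mathrm{df}^1_B$ is strictly decreasing, and the **$S$-transform** is defined on its range by
$$S_B(-d)=\frac{1-d}{d\mu},\qquad d=\mathrm{df}^1_B(\mu),\quad\mu>0. \tag{1}$$
We also set $G_A(z)=(z-A)^{-1}$ and $T_A(z)=AG_A(z)$, with normalized traces $g_A$ and $t_A$. The **$R$-transform** is $R_B(g)=g_B^{-1}(g)-1/g$, with the inverse taken to the left of the spectrum. These scalar functions depend only on the spectral law, so they are also defined for limiting laws.

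### B. Subordination Relations

A random matrix $B$ is **orthogonally invariant** if $OBO^\top$ has the same law as $B$ for every orthogonal $O$.

**Theorem 1.** Let $D\ge3$, and let $A,B\succeq0$ be nonzero with norms at most $L$. Suppose $A$ is deterministic and $B$ is orthogonally invariant with deterministic spectrum. For each $\lambda>0$ there is a unique $\kappa>0$ with
$$\kappa=\lambda S_B(-\mathrm{df}^1_A(\kappa)). \tag{2}$$
For $\lambda\in[1/L,L]$ and every deterministic $M$,
$$\boxed{\ \mathbb E\Big|\operatorname{Tr}M\big[B(AB+\lambda)^{-1}-(A+\kappa)^{-1}\big]\Big|^2\le \frac{C\|M\|_1^2}{D},\ } \tag{3}$$
where $C$ depends only on $L$. The function $\lambda\mapsto1/\kappa$ is nonincreasing and at most $L/\lambda$. Its first two derivatives are bounded by $C$ on $[1/L,L]$.

If the spectral law of $A$ or $B$ converges to a law other than $\delta_0$, that limit may be used in (2), with $o(1)$ in place of $C/D$ in (3).

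Put $A*B=A^{1/2}BA^{1/2}$. Multiplying by $A^{1/2}$ on both sides gives
$$\lambda(A*B+\lambda)^{-1}\simeq\kappa(A+\kappa)^{-1}. \tag{4}$$
The relations of AZP at a general spectral parameter follow.

**Theorem 2.** Let $A$ be deterministic and $B$ orthogonally invariant with deterministic spectrum. Suppose both are symmetric, have norms at most $L$, and have limiting spectral laws. Scalar transforms below refer to those laws.

1. If $A,B\succeq0$ and neither law is $\delta_0$, there is an analytic function $\omega$ on $\mathbb C\setminus[0,\infty)$ such that
$$T_{AB}(z)\simeq T_{A*B}(z)\simeq T_A(\omega(z)).$$
For $z<0$ it satisfies $\omega=zS_B(t_A(\omega))$.

2. There is an analytic function $\omega$ on $\mathbb C\setminus[-3L,\infty)$ such that
$$G_{A+B}(z)\simeq G_A(\omega(z)).$$
For $z<-3L$ it satisfies $\omega=z-R_B(g_A(\omega))$.

Taking traces identifies $t_A(\omega)$ and $g_A(\omega)$ with the limits of $t_{AB}(z)$ and $g_{A+B}(z)$. Both theorems are proved in Appendix A.

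### C. Application: Empirical Covariances

Let $Y\in\mathbb R^{P\times D}$ have independent $\mathcal N(0,1/P)$ entries, let $W=Y^\top Y$, and assume $q=D/P\le L$.

**Proposition 3.** Let $A\succeq0$ be deterministic and bounded, and fix $\lambda>0$. Then
$$\boxed{\ W(AW+\lambda)^{-1}\simeq(A+\kappa)^{-1},\qquad \frac\lambda\kappa+q\,\mathrm{df}^1_A(\kappa)=1.\ } \tag{5}$$

The proof is in Appendix B. The scalar equation has a unique positive solution by monotonicity, and $\lambda\le\kappa\le\lambda+q\|A\|$. Writing it as $\lambda=\kappa-q\kappa\,\mathrm{df}_A^1(\kappa)$ gives
$$\frac{d\lambda}{d\kappa}=1-\gamma\ge\frac\lambda\kappa,\qquad\gamma\equiv q\,\mathrm{df}^2_A(\kappa). \tag{6}$$

### D. Differentiating an Equivalence

Suppose $X_1(t)\simeq X_2(t)$ for each $t\in[t_0,t_0+1]$. Suppose also that both sides have second derivatives bounded by $C$ in norm, on an event whose probability tends to one. Then
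$$X_1'(t_0)\simeq X_2'(t_0). \tag{7}$$
Indeed, for $\Delta=\operatorname{Tr}M(X_1-X_2)$, Taylor's theorem gives
$$|\Delta'(t_0)|\le\eta^{-1}\big(|\Delta(t_0+\eta)|+|\Delta(t_0)|\big)+C\eta.$$
Let $D\to\infty$ and then $\eta\to0$.

## III. Linear Random Features

### A. Setup and Motivation

We observe $P$ independent covariates $x_\mu\sim\mathcal N(0,\Sigma)$, forming the rows of $X\in\mathbb R^{P\times D}$. The labels are $y=X\bar w+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$. Given independent features $F\in\mathbb R^{D\times N}$ and a fixed ridge $\lambda>0$, the learned weights are
$$\hat w=F(F^\top X^\top XF+P\lambda)^{-1}F^\top X^\top y.$$
The **generalization error** and **training error** are
$$E_g=(\hat w-\bar w)^\top\Sigma(\hat w-\bar w),\qquad E_{tr}=P^{-1}\|y-X\hat w\|^2.$$

We let $D\to\infty$ under the following assumptions:

- $\Sigma\ne0$ and $\bar w$ are deterministic, and $\|\Sigma\|$, $\|\bar w\|$, $\sigma_\epsilon$ and $q=D/P$ are at most $L$.
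- $FF^\top$ is orthogonally invariant, and $\|FF^\top\|\le L$ with probability tending to one.
- The spectral law of $FF^\top$ converges in probability to a law other than $\delta_0$, with $S$-transform $S$.

Neither $\Sigma$ nor $FF^\top$ needs to be invertible.

Orthogonal invariance is the working meaning of freeness in AZP's main text, and the hypothesis of their derivation. Freeness of normalized traces alone would not suffice for a fixed teacher. For example, $FF^\top=I-e_1e_1^\top$ has the limiting moments of the identity, but gives $E_g\ge1$ when $\Sigma=I$ and $\bar w=e_1$.

Write $X=\sqrt P\,Y\Sigma^{1/2}$ with $Y$ as in §II.C, and set
$$A=\Sigma^{1/2}FF^\top\Sigma^{1/2},\qquad u=\Sigma^{1/2}\bar w,\qquad \xi=\epsilon/\sqrt P,$$
$$\Gamma=(YAY^\top+\lambda)^{-1},\qquad K=Y^\top\Gamma Y=W(AW+\lambda)^{-1}.$$
The push-through identity gives $\Sigma^{1/2}\hat w=AY^\top\Gamma(Yu+\xi)$. Hence
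$$E_g=\|(1-AK)u-AY^\top\Gamma\xi\|^2,\qquad E_{tr}=\lambda^2\|\Gamma(Yu+\xi)\|^2. \tag{8}$$

With probability tending to one, $\|A\|\le L^2$ and $\|Y\|\le C$ (Appendix B). On this event each error has the form $\|v+H\xi\|^2$ with $v$ and $H$ bounded, so its variance over $\xi$ is $O(1/P)$. We may therefore average over $\xi$. Since $\partial_\lambda\Gamma=-\Gamma^2$,
$$E_g\simeq\|(1-AK)u\|^2-\sigma_\epsilon^2q\,\partial_\lambda\operatorname{tr}A^2K, \tag{9}$$
$$E_{tr}\simeq-\lambda^2\partial_\lambda\big[u^\top Ku+\sigma_\epsilon^2P^{-1}\operatorname{Tr}\Gamma\big]. \tag{10}$$

### B. Averaging Over Data

Fix $F$, and let $\kappa$ and $\gamma$ be as in (5) and (6). Proposition 3 holds for every bounded sequence $A$, so the errors below are uniform over $\|FF^\top\|\le L$.

We differentiate (5) in two directions. In both, $K$ has bounded second derivatives when $\|Y\|\le C$. So does $\kappa$, by implicit differentiation and (6). Thus (7) applies.

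Differentiating in $\lambda$ gives
$$-\partial_\lambda K\simeq\frac{(A+\kappa)^{-2}}{1-\gamma}. \tag{11}$$
The noise term in (9) is therefore equivalent to $\sigma_\epsilon^2\gamma/(1-\gamma)$.

Next replace $A$ by $A+tA^2$ and differentiate at $t=0$. We have $\dot K=-KA^2K$. The equation $\lambda=\kappa-q\kappa\,\mathrm{df}^1_{A+tA^2}(\kappa)$ gives $(1-\gamma)\dot\kappa=\kappa^2\gamma$. Consequently $KA^2K\simeq(A^2+\dot\kappa)(A+\kappa)^{-2}$, and
$$(1-KA)(1-AK)\simeq1-2A(A+\kappa)^{-1}+(A^2+\dot\kappa)(A+\kappa)^{-2}=\frac{\kappa^2}{1-\gamma}(A+\kappa)^{-2}.$$
Substituting into (9),
$$E_g\simeq\frac{\kappa^2}{1-\gamma}\,u^\top(A+\kappa)^{-2}u+\sigma_\epsilon^2\frac{\gamma}{1-\gamma}. \tag{12}$$

### C. Training Error

By (5),
$$P^{-1}\operatorname{Tr}\Gamma=\frac{1-q\operatorname{tr}AK}{\lambda}\simeq\frac1\kappa.$$
Differentiate this in $\lambda$, and insert the result and (11) into (10). Comparing with (12) yields
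$$E_{tr}\simeq\frac{\lambda^2}{1-\gamma}\Big[u^\top(A+\kappa)^{-2}u+\frac{\sigma_\epsilon^2}{\kappa^2}\Big]\simeq\frac{\lambda^2}{\kappa^2}(E_g+\sigma_\epsilon^2). \tag{13}$$

### D. Averaging Over Features

For $k>0$, let $\kappa_2(k)$ solve $\kappa_2=kS(-\mathrm{df}^1_\Sigma(\kappa_2))$. Define
$$\mathrm{tf}_1(\kappa)=\bar w^\top\Sigma(\Sigma+\kappa)^{-1}\bar w.$$
Condition on the spectrum of $FF^\top$ and apply (4) to $A=\Sigma*FF^\top$. This gives
$$\mathrm{df}^1_A(k)\simeq\mathrm{df}^1_\Sigma(\kappa_2(k)),\qquad u^\top(A+k)^{-1}u\simeq\frac{\kappa_2(k)}{k}\,\mathrm{tf}_1(\kappa_2(k)). \tag{14}$$
These hold for any deterministic sequence $k$ in a compact subset of $(0,\infty)$. Since $\kappa_2(\Sigma+\kappa_2)^{-1}=(1+\Sigma/\kappa_2)^{-1}$, the derivative bounds in Theorem 1 allow us to differentiate (14) in $k$.

The function $\mathrm{df}^1_\Sigma(\kappa_2(k))$ is nonincreasing and at most $L^2/k$. There is thus a unique $\kappa_1>0$ with
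$$\frac\lambda{\kappa_1}+q\,\mathrm{df}^1_\Sigma(\kappa_2(\kappa_1))=1,$$
and it lies in $[\lambda,\lambda+qL^2]$.

The random $\kappa$ of §III.B lies in the same interval. There, the function $\lambda/k+q\,\mathrm{df}^1_A(k)$ has slope at most $-\lambda/(\lambda+qL^2)^2$. It equals $1$ at $\kappa$, and by (14) it tends to $1$ at $\kappa_1$. Hence $\kappa\simeq\kappa_1$.

From now on write
$$\kappa_2=\kappa_2(\kappa_1),\qquad \mathrm{df}_j=\mathrm{df}_\Sigma^j(\kappa_2),\qquad \ell=\frac{d\log\kappa_2(k)}{d\log k}\Big|_{k=\kappa_1},$$
and evaluate $\mathrm{tf}_1$ and $\mathrm{tf}_1'$ at $\kappa_2$. The functions $\mathrm{df}^2_A(k)$ and $u^\top(A+k)^{-2}u$ are uniformly Lipschitz on our interval, so we may replace $\kappa$ by $\kappa_1$ in them. Differentiating (14) then gives
$$\gamma\simeq\gamma_1\equiv q\big[\mathrm{df}_1-\ell(\mathrm{df}_1-\mathrm{df}_2)\big], \tag{15}$$
$$\kappa^2u^\top(A+\kappa)^{-2}u\simeq(1-\ell)\kappa_2\mathrm{tf}_1-\ell\kappa_2^2\mathrm{tf}_1'.$$
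Because $\ell\ge0$, we have $1-\gamma_1\ge\lambda/\kappa_1$, which is bounded away from zero. Substitution into (12) and (13) proves the main formula.

**Theorem 4.** Under the assumptions of §III.A, the equations
$$\kappa_1=\frac{\lambda}{1-\frac DP\mathrm{df}_1},\qquad\kappa_2=\kappa_1S(-\mathrm{df}_1)$$
have a unique positive solution. With $\ell$ and $\gamma_1$ as above,
$$\boxed{\ E_g\simeq-\frac{\kappa_2^2\,\mathrm{tf}_1'}{1-\gamma_1}\,\ell+\frac{\kappa_2\,\mathrm{tf}_1}{1-\gamma_1}(1-\ell)+\sigma_\epsilon^2\frac{\gamma_1}{1-\gamma_1},\qquad E_{tr}\simeq\frac{\lambda^2}{\kappa_1^2}(E_g+\sigma_\epsilon^2).\ }$$

If $\mathbb E\|F\|^4$ is bounded, these equivalences also hold in $L^1$, and hence for the expected errors. Indeed, $\|AY^\top\Gamma\|^2\le\|A\|/(4\lambda)$, so (8) bounds the second moments of both errors.

Taking $F=I$ gives $S=1$, $\kappa_2=\kappa_1$ and $\ell=1$, which is the formula for ordinary ridge regression.

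## IV. Conclusion

The ridge is renormalized by a scalar because every coordinate sees the same environment once its own eigenvalue is removed. Three coordinates are enough to prove this. A fixed-point equation identifies the scalar, and differentiation gives the learning curves.

We obtain convergence in probability, as AZP assert, and an explicit error bound for subordination. We do not obtain the local laws, almost sure convergence or sharper trace estimates available from heavier methods. The ridgeless and power-law formulas of AZP are further limits of the expression in Theorem 4. We make no claim about exchanging those limits with $D\to\infty$.

## Appendix A. Cavity Derivation of the Subordination Relations

Write $U\approx V$ if $\mathbb E|U-V|^2\le C/D$, with $C$ depending only on $L$. For $3\times3$ matrices this is meant entrywise.

Replacing $B$ by $B/\lambda$ and enlarging $L$ reduces (2) and (3) to $\lambda=1$, since $S_{B/\lambda}=\lambda S_B$. We work in a basis where $A=\operatorname{diag}(a_1,\dots,a_D)$, and set
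$$K(A)=B(1+AB)^{-1}=B^{1/2}(1+B^{1/2}AB^{1/2})^{-1}B^{1/2}.$$
Then $0\preceq K(A)\preceq L$, and the resolvent identity reads
$$K(A')-K(A)=K(A')(A-A')K(A). \tag{A1}$$

For a set of coordinates $I$, let $A^I$ be $A$ with $a_i$ set to zero for $i\in I$. Write $K=K(A)$ and $s_i=K(A^{\{i\}})_{ii}\in[0,L]$.

### 1. The Three-Coordinate Lemma

**Lemma 5.** Let $D\ge3$ and $0\preceq A,B\preceq L$, with $A$ deterministic and $B$ orthogonally invariant. With $s=s_1$,
$$\operatorname{Tr}M\big[K-s(1+sA)^{-1}\big]\approx0$$
for every deterministic $M$ with $\|M\|_1\le1$.

*Proof.* Let $Q$, $K_I$ and $a$ be the $I\times I$ blocks of $K(A^I)$, $K$ and $A$. The $I\times I$ block of (A1) is $Q-K_I=QaK_I$. Therefore
$$Q=(1+Qa)K_I=K_I(1+aQ),\qquad(1+Qa)^{-1}=1-K_Ia. \tag{A2}$$
In particular, $1+Qa$ and its inverse have norm at most $1+L^2$. For $I=\{i\}$, (A2) says
$$K_{ii}=\frac{s_i}{1+a_is_i}. \tag{A3}$$

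**Choose a third coordinate.** Fix $i\ne j$. Since $\sum_k(K_{ik}^2+K_{jk}^2)\le2L^2$, there is a deterministic $k\notin\{i,j\}$ with
$$\mathbb E(K_{ik}^2+K_{jk}^2)\le\frac{2L^2}{D-2}.$$
Take $I=\{i,j,k\}$, and let $\Pi$ be the projection onto coordinate $k$. The bound just obtained gives $[K_I,\Pi]\approx0$. Since $\Pi$ commutes with $a$, (A2) gives
$$[Q,\Pi]=(1+Qa)[K_I,\Pi](1+aQ)\approx0.$$
Thus $Q_{ik}\approx0$.

**Rotate.** Every orthogonal transformation of the coordinates in $I$ fixes $A^I$ and preserves the law of $B$. So $Q$ is orthogonally invariant, and $v^\top Qw$ has the law of $Q_{ik}$ for every fixed orthonormal pair $v,w$.

Pairs of coordinate vectors show that all off-diagonal entries of $Q$ are $\approx0$. The pair $(e_i\pm e_k)/\sqrt2$ shows that $(Q_{ii}-Q_{kk})/2\approx0$, and likewise for $j$. Hence $Q\approx\theta$, where $\theta$ is the scalar $Q_{kk}\in[0,L]$.

**Restore the eigenvalues.** By (A2),
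$$K_I-\theta(1+\theta a)^{-1}=(1+Qa)^{-1}(Q-\theta)(1+\theta a)^{-1}\approx0.$$
The off-diagonal entry gives $K_{ij}\approx0$. The map $x\mapsto x/(1+a_ix)$ has slope between $(1+L^2)^{-2}$ and $1$ on $[0,L]$. The diagonal entries and (A3) therefore give $s_i\approx\theta\approx s_j$.

The pair $i,j$ was arbitrary. Using (A3) again, every entry of $\Delta=K-s(1+sA)^{-1}$ is $\approx0$, with a common constant.

**Sum the entries.** We have
$$\operatorname{Tr}M\Delta=\sum_iM_{ii}\Delta_{ii}+\sum_{i<j}(M_{ij}+M_{ji})K_{ij}.$$
The first sum is $\approx0$ because $\sum_i|M_{ii}|\le1$.

The terms of the second sum are orthogonal in $L^2$. Indeed, for two different pairs, some index belongs to exactly one of them. Reversing the sign of that coordinate preserves the law of $K$ and negates the product of the two entries. Since $\sum_{i,j}|M_{ij}|^2\le1$, the second sum is also $\approx0$. ∎

### 2. $S$-Transform Subordination

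We now prove Theorem 1 by identifying the random scalar $s$. For $x\ge0$ define
$$h_A(x)=\frac{\operatorname{tr}A(1+xA)^{-1}}{\operatorname{tr}(1+xA)^{-1}}\in[0,L].$$
This is the mean of the $a_i$ under weights proportional to $(1+xa_i)^{-1}$. Under those weights,
$$-h_A'(x)=\operatorname{Cov}\Big(a,\frac a{1+xa}\Big).$$
Both arguments are nonnegative and increasing in $a$, and the second is at most $L/(1+Lx)$. Hence
$$0\le-h_A'(x)\le\frac{L}{1+Lx}\,h_A(x). \tag{A4}$$

**Exchange the factors.** Let $G=(1+AB)^{-1}=1-AK$, so that $BG=K$ and $\operatorname{tr}G\ge(1+L^2)^{-1}$. Lemma 5 gives
$$\operatorname{tr}G\approx\operatorname{tr}(1+sA)^{-1},\quad\operatorname{tr}AG\approx\operatorname{tr}A(1+sA)^{-1},\quad\operatorname{tr}BG\approx s\operatorname{tr}(1+sA)^{-1}.$$
Dividing,
$$\frac{\operatorname{tr}BG}{\operatorname{tr}G}\approx s,\qquad\frac{\operatorname{tr}AG}{\operatorname{tr}G}\approx h_A(s).$$

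Write $B=O\Lambda O^\top$, with $\Lambda$ diagonal and $O$ Haar distributed. Lemma 5 also applies to the deterministic matrix $\Lambda$ and the invariant matrix $O^\top AO$. The three traces are unchanged by conjugation and transposition. So there is a random $r\in[0,L]$ with
$$\frac{\operatorname{tr}AG}{\operatorname{tr}G}\approx r,\qquad\frac{\operatorname{tr}BG}{\operatorname{tr}G}\approx h_B(r).$$
Since $h_B$ is Lipschitz by (A4), we obtain
$$s\approx\phi(s),\qquad\phi\equiv h_B\circ h_A. \tag{A5}$$

**Solve the scalar equation.** Applying (A4) twice gives
$$0\le\phi'(x)\le\phi(x)\,\frac{Lh_A(x)}{1+Lh_A(x)}\,\frac{L}{1+Lx}\le\frac{L\phi(x)}{1+Lx}. \tag{A6}$$
Thus $\phi(x)/(1+Lx)$ is nonincreasing, and
$$\frac d{dx}\,\frac{x-\phi(x)}{1+Lx}\ge\frac1{(1+Lx)^2}.$$
As $0<\phi\le L$, there is a unique fixed point $s_*$ of $\phi$. It lies in $(0,L]$, and
$$|s-s_*|\le(1+L^2)^2|s-\phi(s)|.$$
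By (A5), $s\approx s_*$. The map $x\mapsto x(1+xA)^{-1}$ is $1$-Lipschitz in norm, so Lemma 5 gives (3) with $\kappa=1/s_*$.

**Recognize the $S$-transform.** For $x>0$, the definitions give
$$xh_A(x)=\frac{\mathrm{df}_A^1(1/x)}{1-\mathrm{df}_A^1(1/x)},\qquad S_B(-\mathrm{df}_B^1(1/x))=\frac1{h_B(x)}. \tag{A7}$$
For positive $s$ and $r$, the system $s=h_B(r)$, $r=h_A(s)$ is equivalent to $s=h_B(r)$, $sh_A(s)=rh_B(r)$. By (A7), this says that
$$\mathrm{df}_A^1(1/s)=\mathrm{df}_B^1(1/r),\qquad 1/s=S_B(-\mathrm{df}^1_A(1/s)).$$
So solutions of (2) correspond exactly to fixed points of $\phi$.

**Dependence on the ridge and on the laws.** For general $\lambda$, the number $1/\kappa$ is the fixed point of
$$\phi_\lambda(x)=\lambda^{-1}h_B(h_A(x)/\lambda)\le L/\lambda.$$
The function $xh_B(x)$ is increasing by (A7), so $\partial_\lambda\phi_\lambda\le0$. For $\lambda\in[1/L,L]$, (A6) bounds $1-\phi_\lambda'$ away from zero at the fixed point. The partial derivatives of $\phi_\lambda$ of order at most two are bounded there. Implicit differentiation gives the stated monotonicity and derivative bounds.

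Finally, if a spectral law converges, its function $h$ converges uniformly on bounded intervals. The limit still obeys (A4) and (A7). Using it in (A5) adds only $o(1)$ to the error. This completes the proof of Theorem 1. ∎

### 3. $R$-Transform Subordination and Complex Parameters

We prove Theorem 2, using the limiting laws in all scalar expressions. For $z<0$, part 1 is Theorem 1 with $\lambda=-z$ and $\omega=-\kappa$.

**Sums at real $z$.** Shift $A$, $z$ and $\omega$ by $2L$, so that $A\succ0$ and $z<-L$. Apply Theorem 1 with ridge $1$ to $A$ and $B'=(B-z)^{-1}\succ0$. It gives
$$(A+B-z)^{-1}=B'(AB'+1)^{-1}\simeq(A+\kappa)^{-1}.$$
This is the desired equivalence with $\omega=-\kappa$. The equations $r=h_A(1/\kappa)$ and $1/\kappa=h_{B'}(r)$ rearrange to
$$g_A(-\kappa)=-\frac1{r+\kappa}=g_B(z-r).$$
Calling the common value $g$, we find $R_B(g)=z-r-1/g=z-\omega$. Undoing the shift proves part 2 for $z<-3L$.

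**Complex $z$.** For products, the spectral theorem gives
$$\mathbb E\big[B(AB+\lambda)^{-1}\big]_{11}=\int\frac{m_D(dx)}{x+\lambda},$$
where $m_D$ is a positive measure on $[0,L^2]$ of mass $\operatorname{tr}B$. Along a subsequence, $m_D$ converges weakly to some $m\ne0$, and $a_1$ converges to some $a$. The real case then gives
$$\frac1{a+\kappa(\lambda)}=\int\frac{m(dx)}{x+\lambda},\qquad\lambda>0.$$
The right side is nonreal whenever $\lambda$ is. This formula therefore extends $\kappa$ analytically to $\mathbb C\setminus(-\infty,0]$, with values in the same set.

For sums, use $\mathbb E[G_{A+B}(z)]_{11}$ in the same way. It is the Cauchy transform of a probability measure on $[-2L,2L]$, and it extends $\omega$ with nonreal values off the real axis.

In each case, the tested difference of the two sides is analytic and locally bounded, uniformly in $D$. It tends to zero in probability on a real half-line. Every subsequence has a further subsequence along which it tends to zero almost surely at all rational points of that half-line. Vitali's theorem extends this convergence to the whole domain. ∎

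**Indefinite factors.** AZP's expansion in $1/z$ does not require positive factors, and for large real $|z|$ neither does our proof. If $|z|\ge16L^2$, rescale $A$ and $-B/z$ to have norms at most $1/4$, keeping their product fixed. Neumann series then bound all the inverses in §§A.1–2 and give $|s_i|,|\theta|\le4/15$. On $[-4/15,4/15]$, the covariance formula gives $|h|\le1/4$ and $|h'|<1/10$. So $\phi$ is a contraction, which replaces (A6), and the same equivalence follows. When $\operatorname{tr}B$ has a nonzero limit, (A7) identifies the scalar with the $S$-transform near the origin.

## Appendix B. The White Wishart Ensemble

We prove Proposition 3. For a $P\times D$ standard Gaussian matrix $Z$ and $t\ge0$, Davidson and Szarek (2001, Theorem II.13) give
$$\mathbb P\big(\|Z\|>\sqrt P+\sqrt D+t\big)\le e^{-t^2/2}.$$
Hence $\|Y\|\le2+\sqrt L$ with probability tending to one. Replacing $W$ by zero outside this event preserves orthogonal invariance. Lemma 5, applied to $B=W/\lambda$, therefore gives
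$$K=W(AW+\lambda)^{-1}\simeq s(1+sA)^{-1},\qquad s=y_1^\top\Gamma_1y_1.$$
Here we work in the eigenbasis of $A$, the vector $y_1$ is the first column of $Y$, and $\Gamma_1=(YA^{\{1\}}Y^\top+\lambda)^{-1}$.

The matrix $\Gamma_1$ is independent of $y_1$. Given $\Gamma_1$, the scalar $s$ has mean $P^{-1}\operatorname{Tr}\Gamma_1$ and variance at most $2/(P\lambda^2)$. With $\Gamma=(YAY^\top+\lambda)^{-1}$, the difference $\Gamma_1-\Gamma$ has rank at most one and norm at most $1/\lambda$. Thus
$$\lambda s\simeq\frac\lambda P\operatorname{Tr}\Gamma=1-q\operatorname{tr}AK\simeq1-q\operatorname{tr}sA(1+sA)^{-1}.$$
The function $x\mapsto\lambda x+q\operatorname{tr}xA(1+xA)^{-1}$ has slope at least $\lambda$, and equals $1$ at $x=1/\kappa$. It follows that $s\simeq1/\kappa$, which proves (5). ∎
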